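\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{An anchored self-concordant perceptron pays only for the large singular values.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\subsection*{Abstract}

The self-concordant perceptron solves a system $Ax>\mathbf 0$ of $M$ inequalities in about $\sqrt M$ Newton steps, using numbers of logarithmic length. This paper gives a deterministic variant that needs $\widetilde O(\sqrt\kappa)$ steps of the same kind and precision, where $\kappa=\|A\|_F/\rho_2$ and $\rho_2$ is the distance from $A$ to infeasibility. The previous exponent was $2/3$. With a matrix-valued barrier, the number of steps becomes $\widetilde O(1+\sqrt k+\sigma_{k+1}(A)/\rho_2)$ for every $k$ at once. The known interior point and accelerated gradient bounds are the two extreme cases. Finally, on every instance with normalized margin $\rho$, $\widetilde O(\rho^{-1/2})$ Newton steps suffice to satisfy 99\% of the inequalities, or all of them by a majority vote.

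\section{Introduction}

Given $A\in\R^{M\times N}$ with rows $A_i$, strict linear feasibility asks for $x$ such that $Ax>\mathbf 0$. We assume that a solution exists. When the rows are examples multiplied by their labels, a solution is a linear classifier with no training error.

Two standard quantities measure how easy an instance is:
\[
\rho=\min_{v\ge\mathbf 0,\ \|v\|_1=1}\|A^\top v\|,\qquad
\rho_2=\min_{v\ge\mathbf 0,\ \|v\|=1}\|A^\top v\| .
\]
Here $\|\cdot\|$ is the Euclidean or operator norm. By duality, $\rho$ is the margin $\max_{\|x\|\le1}\min_iA_ix$. The number $\rho_2$ is Renegar's distance to infeasibility \cite{ren95}, and $\rho\le\rho_2\le\sqrt M\rho$. We put $\kappa=\|A\|_F/\rho_2$, so that $1/\rho\le\kappa\le\sqrt M/\rho$ for unit rows. The singular values of $A$ are $\sigma_1\ge\sigma_2\ge\dots$, padded with zeros. The notation $\widetilde O$ hides powers of $\log(2MN\kappa)$.

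First order methods have bounds that barely depend on the dimension. For unit rows, the smooth perceptron needs $\widetilde O(1/\rho)$ steps \cite{sp}. Restarted accelerated gradient on $\|(\mathbf 1-Ax)_+\|^2$ needs $\widetilde O(\sigma_1/\rho_2)$ steps \cite{nng}. Ball acceleration \cite{ball} needs $\widetilde O(\rho^{-2/3})$ linear systems for unit rows, which gives $\widetilde O(\kappa^{2/3})$ in general. Karmarkar, O'Carroll and Sidford recently reached the exponent $2/3$ with matrix-vector products alone \cite{kos1}, and studied parallel versions \cite{kos2}.

Interior point methods depend only logarithmically on the margin, but they pay for the dimension. Path following takes $\widetilde O(\sqrt M)$ steps \cite{ren88}, and Lee and Sidford reduced this to $\widetilde O(\sqrt{\operatorname{rank}A})$ \cite{ls}. For his self-concordant perceptron, Chan-Hon-Tong \cite{cht} states $O(\sqrt M\log(\sqrt M\mu/\rho))$ Newton steps on numbers of $O(\log(\sqrt M\mu/\rho))$ bits, where $\mu=\sum_{i,j}|A_iA_j^\top|$. A separate line of work lowers the sequential time to that of matrix multiplication \cite{cls,gpv,jkz}. The present paper is about the number of steps, which also governs parallel time.

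\section{Motivation}

In the bound of \cite{cht}, good conditioning only shortens a logarithm, and the factor $\sqrt M$ remains. We show that conditioning reduces this factor too, and by more than the methods above achieve.

A \emph{Newton step} consists of one linear system in $\gamma I+A^\top DA$, with $\gamma>0$ and $D$ positive diagonal, together with $O(1)$ products by $A$ or $A^\top$ and $O(M+N)$ scalar operations. By the Woodbury identity the system is equivalent to one in $AA^\top$ plus a diagonal, as in \cite{cht}.

\begin{theorem}\label{t1}
A deterministic algorithm finds $x$ with $Ax>\mathbf 0$ in
\[O\big(\sqrt\kappa\,\log^2(2\kappa)\log(2M)\big)\]
Newton steps, without knowing $\kappa$. If $A$ is an integer matrix, numbers of $O(\log(2MN\mu/\rho))$ bits suffice.
\end{theorem}

A \emph{matrix step} consists of $O(1)$ products and inversions of matrices of order at most $M+N$, and of entrywise operations. These include square roots and evaluations of the normal distribution function $\Phi$ and of $\Phi'$. For $N=O(M)$ this is the cost that \cite{cht} charges for a Newton step. Both kinds of step have polylogarithmic arithmetic depth.

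\begin{theorem}\label{t2}
In real arithmetic, a deterministic algorithm that is given only $A$ finds $x$ with $Ax>\mathbf 0$ in
\[\widetilde O\Big(\min_{k\ge0}\Big\{1+\sqrt k+\frac{\sigma_{k+1}}{\rho_2}\Big\}\Big)\]
matrix steps.
\end{theorem}

\begin{theorem}\label{t3}
Suppose $\|A_i\|\le1$ for all $i$. Given $\rho$, a probability vector $w$ and $\eta\in(0,1)$, one can find $x$ with
\[\sum_iw_i(1-A_ix)_+\le\eta,\qquad\|x\|=O\big(1/(\rho\eta)\big)\]
in $O\big((\rho\eta)^{-1/2}\log^2\frac2{\rho\eta}\big)$ Newton steps. In $O\big(\rho^{-1/2}\log^2\frac2\rho\,\log 2M\big)$ Newton steps one can find $O(\log 2M)$ vectors such that each inequality $A_ix>0$ holds for more than half of them.
\end{theorem}

\begin{table}[ht]
\centering
\begin{footnotesize}
\begin{tabular}{c||c|c}
 & earlier bound & this paper\\\hline\hline
exact solution, in terms of $\kappa$ & $\kappa^{2/3}$ \cite{ball,kos1} & $\kappa^{1/2}$\\\hline
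exact solution, & $\sqrt{\operatorname{rank}A}$ \cite{ls} & $1+\sqrt k+\sigma_{k+1}/\rho_2$\\
in terms of the spectrum & or $\sigma_1/\rho_2$ \cite{nng} & for every $k$\\\hline\hline
99\% of the rows, or majority vote & $\rho^{-2/3}$ \cite{ball,kos1} & $\rho^{-1/2}$
\end{tabular}
\end{footnotesize}
\caption{Number of steps up to logarithms, against the best bounds known to us. The last line is for unit rows.}
\end{table}

Three remarks complete Table 1.
\begin{itemize}
\item Theorem \ref{t2} contains the $\widetilde O(\sqrt M)$ bound of \cite{cht} and the bound of \cite{ls}, by taking $k=\operatorname{rank}A$. If $\sigma_j\le\|A\|_F\,j^{-a}$ for all $j$, it gives $\widetilde O(\kappa^{1/(1+2a)})$. Every matrix satisfies this with $a=1/2$.
\item The new bounds can be below all the earlier ones at once. Take the rows $(\pm1,M^{-1/4}e_j)$ for $j\le M/2$. Then $\kappa$, $1/\rho$ and $\sigma_1/\rho_2$ have order $M^{3/4}$, and the rank exceeds $M/2$. Every step bound of Section 1 is $\Omega(\sqrt M)$, while Theorem \ref{t1} gives $\widetilde O(M^{3/8})$ and Theorem \ref{t2} gives $\widetilde O(1)$.
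\item Theorem \ref{t3} assumes nothing but the margin. It bears on the question of Long and Servedio \cite{lose} about learning large margin halfspaces in few parallel rounds, where a majority vote is an acceptable output.
\end{itemize}
For a single exact separator, we do not improve the worst case when only $M$ and $\rho$ are specified. For unit rows, Theorem \ref{t1} beats $\sqrt M$ and $\rho^{-2/3}$ when $\kappa$ is polynomially below $M$ and $\rho^{-4/3}$. Alternating its steps with those of an earlier method loses at most a factor of two on the other instances.

\textit{Several ingredients are known. The outer loop is Peaceman--Rachford splitting \cite{lm} with Halpern's anchoring \cite{hal,ss}, a combination used for linear programming in \cite{hpr}. A barrier inside a splitting method appears in \cite{abip}, and anchoring has also been paired with Newton steps for smooth monotone inclusions. The two smoothings are those of Chen--Harker--Kanzow--Smale \cite{ch} and of Gaussian variational inference \cite{cb}. The new point is that a barrier of total weight far below $M$ can be tracked along this outer loop, at an amortized polylogarithmic cost per iteration.}

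\section{The anchored self-concordant perceptron}

\subsection{Well-known theorems}

\subsubsection{Skew-symmetric maps}\label{skew}
For $E\in\R^{M\times N}$ let $\hat E(x,v)=(-E^\top v,Ex)$. This map is skew-symmetric, so $\|(I\pm\hat E)z\|^2=\|z\|^2+\|\hat Ez\|^2$. Hence $\|(I+\hat E)^{-1}\|\le1$ and $(I+\hat E)^{-1}(I-\hat E)$ is orthogonal. Also $\|I+\hat E\|\le\sqrt2$ when $\|E\|\le1$.

\subsubsection{Generalized self-concordance}
The next lemma is a version of results in \cite{bach,mbr}. We prove the form that we use.

\begin{lemma}\label{newton}
Let $f$ be smooth on $\R^N$, with $I\preceq\nabla^2f\preceq\Lambda I$ and
\[|D^3f(x)[h,h,h']|\le\|h'\|\;h^\top\nabla^2f(x)h .\]
Let $\tilde x$ be at an unknown distance $d$ from the minimizer, and let $0<\zeta\le1/16$. The minimizer can be found within $\zeta$ by $O((1+d)\log(2+\Lambda d)+\log\log\frac1\zeta)$ Newton iterations on the functions $f_\gamma(x)=f(x)+\frac{\gamma-1}2\|x-\tilde x\|^2$, $\gamma\ge1$.
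\end{lemma}

\begin{proof}
Put $\epsilon=\|\nabla f_\gamma(x)\|/\gamma$. Since $f_\gamma$ is $\gamma$-strongly convex, the Newton direction $h$ satisfies $\|h\|\le\epsilon$ and $h^\top\nabla^2f_\gamma(x)h\le\gamma\epsilon^2$. If $\epsilon\le1$, the hypothesis gives $h^\top\nabla^2f_\gamma(x+th)h\le e^t\gamma\epsilon^2$. By Taylor's formula for the gradient, the value of $\epsilon$ at $x+h$ is at most $\epsilon^2\int_0^1(1-t)e^tdt\le\frac34\epsilon^2$.

Start from $x=\tilde x$ and $\gamma=\max(1,4\|\nabla f(\tilde x)\|)\le1+4\Lambda d$, so that $\epsilon\le1/4$. Choose $\alpha$ with $\frac12\le\alpha(1+4\|x-\tilde x\|)\le1$, and replace $\gamma$ by $\max(1,\gamma/(1+\alpha))$. Now $\epsilon\le\frac{1+\alpha}4+\alpha\|x-\tilde x\|\le\frac12$, and one Newton iteration restores $\epsilon\le\frac3{16}$.

The minimizer of $f_\gamma$ is within $d$ of $\tilde x$, so $\|x-\tilde x\|\le d+\frac14$ throughout. Thus $\gamma$ reaches $1$ after $O((1+d)\log(2+\Lambda d))$ repetitions. From then on convergence is quadratic.
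\end{proof}

\subsection{The algorithm}

The parameters are an integer $K\ge2$, a scale $\lambda>0$ and a symmetric matrix $\Theta$ with $0\preceq\Theta\preceq I$. Put
\[B=A/\lambda,\qquad G=B\Theta,\qquad E=B-G .\]
We require $\|E\|\le1$. Theorems \ref{t1} and \ref{t3} use $\Theta=I$, so that $E=0$.

A \emph{smoothing} assigns to each $y=(\bar x,\bar v)\in\R^N\times\R^M$ a point $z=(x,v)$ and a slack $s$ such that
\begin{equation}\label{s1}
x=\bar x+G^\top v,\qquad v-s=\bar v-Gx,\qquad v,s\ge\mathbf 0,\qquad v^\top s\le K^2,
\end{equation}
and such that any two inputs have a nonnegative \emph{gap}
\begin{equation}\label{s2}
\beta(y,y'):=-(v-v')^\top(s-s')\ge0 .
\end{equation}
The first equation in (\ref{s1}) is a perceptron update: it adds a nonnegative combination of rows to $\bar x$. For a right-hand side $c\in\R^M$, define
\[\mathcal R(y)=(I+\hat E)^{-1}\big[(I-\hat E)(2z-y)+(\mathbf 0,2c)\big].\]
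The algorithm is given in Table 2.

\begin{table}[ht]
\texttt{def pass}$(b)$:
\begin{enumerate}
\item $c\leftarrow\theta b$, with $\theta$ a power of two such that $\sqrt K/2\le\|c\|\le\sqrt K$; \ $y_0\leftarrow\mathbf 0$
\item for $j=0,\dots,K$
\begin{enumerate}
\item compute the point $z_j=(x_j,v_j)$ assigned to $y_j=(\bar x_j,\bar v_j)$
\item $y_{j+1}\leftarrow\frac{j+1}{j+2}\,\mathcal R(y_j)$
\end{enumerate}
\item $x^\circ\leftarrow\sum_{j<K}\alpha_jx_j+\frac1K\big(\Theta x_K+(I-\Theta)\bar x_K\big)$, where $\alpha_j=\frac{2(j+1)}{K(K+1)}$
\item return $x^\circ/(\lambda\theta)$
\end{enumerate}
\texttt{def perceptron}$(A)$:
\begin{enumerate}
\item $x\leftarrow\mathbf 0$
\item while $\neg(Ax>\mathbf 0)$
\begin{enumerate}
\item $b\leftarrow(\mathbf 1-Ax)_+$; \ $x\leftarrow x+\texttt{pass}(b)$
\item fail if $\|(\mathbf 1-Ax)_+\|>\|b\|/2$
\end{enumerate}
\item return $x$
\end{enumerate}
\caption{The algorithm for fixed $K,\lambda,\Theta$ and a fixed smoothing.}
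\end{table}

The proof has four parts:
\begin{itemize}
\item for any smoothing, a pass reduces the residual and its gaps are small;
\item for a logarithmic smoothing, a gap $\beta$ costs about $1+\sqrt\beta$ Newton steps;
\item both statements survive rounding;
\item a Gaussian smoothing, treated in the appendix, gives Theorem \ref{t2}.
\end{itemize}

\subsection{Convergence}

\subsubsection{Lemma on the gap}

\begin{lemma}\label{gap}
For any smoothing, the map $y\mapsto z$ is $1$-Lipschitz, and
\begin{align}
\|\mathcal R(y)\|&\le\sqrt{\|y\|^2+4K^2}+2\|c\|,\label{r1}\\
\|\mathcal R(y)-\mathcal R(y')\|^2&=\|y-y'\|^2-4\beta(y,y').\label{r2}
\end{align}
If $z''$ is assigned to $y''=(y+y')/2$, then
\begin{equation}\label{mid}
\beta(y,y')=2\beta(y,y'')+2\beta(y'',y')+\|z-2z''+z'\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{s1}), $y-z=\hat Gz-(\mathbf 0,s)$. Skew-symmetry gives
\begin{equation}\label{inner}
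\langle z,y\rangle-\|z\|^2=-v^\top s,\qquad
\langle z-z',y-y'\rangle-\|z-z'\|^2=\beta(y,y').
\end{equation}
The second identity and $\beta\ge0$ give the Lipschitz bound. Expanding $\|2z-y\|^2$ and $\|2(z-z')-(y-y')\|^2$, and using Section \ref{skew}, gives (\ref{r1}) and (\ref{r2}).

For (\ref{mid}), let $\Delta_1=z''-z$ and $\Delta_2=z'-z''$. By (\ref{inner}), the left side minus the first two terms on the right is $2\|\Delta_1\|^2+2\|\Delta_2\|^2-\|\Delta_1+\Delta_2\|^2=\|\Delta_1-\Delta_2\|^2$.
\end{proof}

\subsubsection{Lemma on one pass}

\begin{lemma}\label{pass}
For $b\ne\mathbf 0$, the output $x$ of \texttt{pass}$(b)$ has $\|x\|=O(K\|b\|/\lambda)$, and there is $u\ge\mathbf 0$ with
\[Ax+u\ge b,\qquad\|A^\top u\|\le22\lambda\|b\|/K .\]
For $1\le j\le K$ we have $\|y_j-y_{j-1}\|\le10K$, and the gaps $\beta_j=\beta(y_{j-1},y_j)$ satisfy
\[\sum_{j=1}^K\sqrt{\beta_j}=O(K\log K).\]
\end{lemma}

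\begin{proof}
\emph{Size of the iterates.} By (\ref{r1}) and induction, for $1\le j\le K+1$,
\begin{equation}\label{size}
\|y_j\|\le\|\mathcal R(y_{j-1})\|\le2K\sqrt j+2j\|c\|\le5K\sqrt j .
\end{equation}

\emph{Gaps.} For $j\ge1$, the update rule gives
\[(j+1)(y_{j+1}-y_j)=j\big(\mathcal R(y_j)-\mathcal R(y_{j-1})\big)+\frac{\mathcal R(y_j)}{j+2}.\]
Let $p_j=j\|y_j-y_{j-1}\|$. By (\ref{r2}) and (\ref{size}),
\[p_{j+1}\le\sqrt{p_j^2-4j^2\beta_j}+5K/\sqrt{j+1}.\]
Put $\pi_j=(p_j^2+4\sum_{i<j}i^2\beta_i)^{1/2}$. The triangle inequality in $\R^2$ gives $\pi_{j+1}\le\pi_j+5K/\sqrt{j+1}$. Since $\pi_1\le5K$,
\begin{equation}\label{pi}
\pi_j\le10K\sqrt j\qquad(1\le j\le K+1).
\end{equation}
In particular $\|y_j-y_{j-1}\|\le10K/\sqrt j$. Over a block $J\le i<\min(2J,K+1)$, (\ref{pi}) gives $\sum\beta_i\le50K^2/J$, and so $\sum\sqrt{\beta_i}\le\sqrt{50}\,K$ by Cauchy--Schwarz. There are $O(\log K)$ dyadic blocks.

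\emph{Last residual.} Let $r_j=(-B^\top v_j,\ Bx_j-s_j-c)$. The definitions give
\[(I+\hat E)\big(y_j-\mathcal R(y_j)\big)=2r_j .\]
By (\ref{size}) and (\ref{pi}),
\[\|y_K-\mathcal R(y_K)\|\le\|y_K-y_{K+1}\|+\frac{\|\mathcal R(y_K)\|}{K+2}\le15\sqrt K .\]
Therefore $\|B^\top v_K\|\le\|r_K\|\le11\sqrt K$.

\emph{Output.} Sum the identities $(j+2)y_{j+1}-(j+1)y_j=(j+1)(\mathcal R(y_j)-y_j)$ over $j<K$. This gives
\[\sum_{j<K}\alpha_jr_j=-\frac1K(I+\hat E)y_K .\]
The second block of $(I+\hat E)y_K$ is $v_K-s_K+Gx_K+E\bar x_K$. As $\sum\alpha_j=1$,
\[Bx^\circ+\frac{v_K}K=c+\sum_{j<K}\alpha_js_j+\frac{s_K}K\ge c .\]
Take $u=v_K/(K\theta)$ and use $1/\theta\le2\|b\|/\sqrt K$. Finally, (\ref{inner}) gives $\|z_j\|\le\|y_j\|+K$, so $\|x^\circ\|=O(K^{3/2})$.
\end{proof}

\subsubsection{Solution}\label{sol}
Section \ref{round} shows that inexact computation changes $A\cdot\texttt{pass}(b)$ by at most $\|b\|/K^2\le\|b\|/4$. Suppose that
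\begin{equation}\label{good}
\lambda\le K\rho_2/88 .
\end{equation}
Then $\|u\|\le\|A^\top u\|/\rho_2\le\|b\|/4$. So the computed output $x'$ of a pass satisfies $\|(b-Ax')_+\|\le\|b\|/2$. Since $\mathbf 1-A(x+x')\le b-Ax'$, the algorithm never fails.

\subsubsection{Number of passes}
The residual starts with norm $\sqrt M$, and a residual of norm below $1$ implies $Ax>\mathbf 0$. So the algorithm stops after at most $1+\log_2M$ passes, whether or not (\ref{good}) holds.

\subsection{Complexity}

\subsubsection{The logarithmic smoothing}
Take $\Theta=I$ and $\lambda\ge\|A\|_F/K$. Complete the linear equations of (\ref{s1}) by
\[v_is_i=\tau_i,\qquad\tau_i=\|B_i\|^2>0 .\]
Then $v^\top s=\|B\|_F^2\le K^2$, and (\ref{s2}) holds because $\tau_i/v_i$ decreases in $v_i$. These are the optimality conditions for
\[\min_{v>\mathbf 0}\ \tfrac12\|\bar x+B^\top v\|^2+\tfrac12\|v-\bar v\|^2-\sum_i\tau_i\log v_i .\]
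Compared with the function of \cite{cht}, there is a proximal term, and the weights of the logarithms may be far below $1$.

We solve for $x$. Define $\phi_i$ by $\phi_i'(t)=\frac12(t+\sqrt{t^2+4\tau_i})$. Then $v_i=\phi_i'(\bar v_i-B_ix)$, and $x$ is the unique minimizer of
\[f(x)=\tfrac12\|x-\bar x\|^2+\sum_i\phi_i(\bar v_i-B_ix).\]
For any $t$, write $v=\phi_i'(t)$ and $s=v-t$, so that $vs=\tau_i$. Then
\[\phi_i''(t)=\frac v{v+s}\in(0,1),\qquad
0<\frac{\phi_i'''(t)}{\phi_i''(t)}=\frac{2s}{(v+s)^2}\le\frac2{v+s}\le\frac1{\|B_i\|}.\]
Since $|B_ih'|\le\|B_i\|\|h'\|$, Lemma \ref{newton} applies to $f$ with $\Lambda=1+K^2$. Its iterations are Newton steps in the sense of Section 2. From a distance $d=O(K)$, it computes $x$, and hence $v$, to accuracy $K^{-O(1)}$ in $O((1+d)\log K)$ steps.

\subsubsection{Initialization}
For $y_0=\mathbf 0$, (\ref{inner}) gives $\|z_0\|\le K$. Starting from $\tilde x=\mathbf 0$ therefore costs $O(K\log K)$ steps.

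\subsubsection{Centering cost}\label{center}
Let $y(t)=y_{j-1}+t(y_j-y_{j-1})$, and let $x(t)$ be the corresponding minimizer. We know $x(0)$ and want $x(1)$.

Let $t_0$ be the largest power of two not exceeding $1/K$. By Lemmas \ref{gap} and \ref{pass}, $\|x(t_0)-x(0)\|=O(1)$, so we compute $x(t_0)$ from $x(0)$. Then, for $t=t_0,2t_0,\dots,\frac12$, we compute $x(2t)$ from the starting point $2x(t)-x(0)$. By (\ref{mid}), halving a segment divides its gap by at least two, and
\[\|x(2t)-2x(t)+x(0)\|^2\le\beta(y(0),y(2t))\le2t\beta_j .\]
These $O(\log K)$ distances sum to $O(\sqrt{\beta_j})$. So $z_j$ costs $O((\log K+\sqrt{\beta_j})\log K)$ steps. By Lemma \ref{pass}, a whole pass costs $O(K\log^2K)$ Newton steps.

\subsubsection{Mathematical complexity}

\begin{proof}[Proof of the step bound in Theorem \ref{t1}]
Run the algorithm for $K=2,4,8,\dots$ until it succeeds, with $\lambda$ the power of two in $[\|A\|_F/K,\,2\|A\|_F/K)$. Condition (\ref{good}) holds once $K^2\ge176\kappa$. Each run costs $O(K\log^2K\log2M)$ steps, and these bounds grow geometrically.
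\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Discard the rows of weight zero and put $W=\diag(w)$. Run one pass on the matrix $W^{1/2}A$, whose Frobenius norm is at most $1$, with $\lambda=1/K$ and $b=W^{1/2}\mathbf 1$. Here $\|b\|=1$ and $\rho\le1$. Including the rounding error, Lemma \ref{pass} gives $\|x\|=O(K^2)$ and
\[\sum_iw_i(1-A_ix)_+\le\|W^{1/2}u\|_1+\frac1{K^2}
\le\frac{\|A^\top W^{1/2}u\|}\rho+\frac1{K^2}\le\frac{23}{\rho K^2}.\]
Take $K=\lceil\sqrt{23/(\rho\eta)}\,\rceil$.

The second claim follows by boosting \cite{fs}. Start with unit weights. In each round, apply the first claim to the normalized weights with $\eta=1/4$, and double the weight of every row with $A_ix\le0$. After $n$ rounds the total weight is at most $M(5/4)^n$. A row missed in at least half of the rounds has weight at least $2^{n/2}$, which is impossible for $n>9\ln M$.
\end{proof}

\subsection{Effect of rounding}\label{round}

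\subsubsection{Rounding in a pass}
This part applies to any smoothing. Suppose that each $z_j$ is evaluated within $\zeta$ at the computed $y_j$, and that $y_{j+1}$ and $x^\circ$ are rounded within $\zeta$. The maps $\mathcal R$ and $y\mapsto z$ are $1$-Lipschitz, so the computed $y_j$, $z_j$ and $x^\circ$ stay within $O(K\zeta)$ of the exact ones.

By (\ref{inner}) and $\|y_j-y_{j-1}\|\le10K$, each $\beta_j$ changes by $O(K^2\zeta)$. The starting points of Section \ref{center} have errors $O(\zeta)$. The vector $A\cdot\texttt{pass}(b)$ changes by $O(\|B\|K\zeta\|b\|)$. Taking for $\zeta$ a small constant times $K^{-3}(1+\|B\|_F)^{-1}$ preserves the cost bounds and gives the error $\|b\|/K^2$ used in Section \ref{sol}.

\subsubsection{Size of the numbers}
In Lemma \ref{newton}, an error $\zeta'$ in an iterate raises $\epsilon$ by at most $\Lambda\zeta'$. The proof leaves room between $3/16$ and $1/4$ for this error, and the freedom in $\alpha$ allows $\gamma$ to be rounded. So for Theorem \ref{t1} it is enough to compute each Newton iterate within $K^{-O(1)}$.

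All vectors inside a pass, and $\gamma$, are bounded by $K^{O(1)}$. Each Newton matrix has condition number at most $1+K^2$. Hence Cholesky factorization with $O(\log(MNK))$ bits gives the required accuracy. For integer $A$, the entries of $B$ and the $\tau_i$ are dyadic numbers of $O(\log(K\|A\|_F))$ bits. Every pass has $1\le\|b\|\le\sqrt M$, so the scaling by $\lambda\theta$ adds $O(\log(MK\|A\|_F))$ bits. Finally $K=O(\sqrt\kappa)$ and $\kappa\|A\|_F=\|A\|_F^2/\rho_2\le\mu/\rho$. This completes the proof of Theorem \ref{t1}. \qed

\section{APPENDIX: proof of Theorem \ref{t2}}

\subsection{Problem}
The logarithmic smoothing has $v^\top s=\|G\|_F^2$. We now build a smoothing with
\[v^\top s\le\nu:=\tr\big(I-(I+G^\top G)^{-1}\big),\]
so that each singular value contributes at most $1$. As in \cite{ls}, the weight of a row will be governed by its current leverage.

\subsection{Background results}
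For $y=(\bar x,\bar v)$ let $f_y(x)=\frac12\|x-\bar x\|^2+\frac12\|(\bar v-Gx)_+\|^2$. Let $\xi$ be a standard Gaussian vector in $\R^N$. Fix an invertible matrix $Q$, called the \emph{frame}. For $a\in\R^N$ and symmetric $U\succ0$, put
\[X=Q(a+U\xi),\qquad J_y(a,U)=\Ex f_y(X)-\log\det U .\]
Pairs $(a,U)$ carry the norm $(\|a\|^2+\|U\|_F^2)^{1/2}$.

The function $J_y$ is smooth and strongly convex, and it tends to infinity at the boundary of its domain. So it has a unique minimizer. Up to a constant, $J_y$ depends only on the mean $x=Qa$ and the covariance $C=QU^2Q^\top$ of $X$. The optimal pair $(x,C)$ is therefore the same in every frame.

Put $V=(\bar v-GX)_+$, $S=(GX-\bar v)_+$, $v=\Ex V$, $s=\Ex S$ and $p_i=\Pr[V_i>0]$. Write $g_i=Q^\top G_i^\top$, $m_i=\bar v_i-g_i^\top a$ and $q_i=\|Ug_i\|$. For a nonzero row,
\[p_i=\Phi(m_i/q_i),\qquad v_i=m_ip_i+q_i\Phi'(m_i/q_i).\]
Zero rows only add constants to $J_y$. With $H=Q^\top(I+G^\top\diag(p)G)Q$, Gaussian integration by parts gives
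\begin{equation}\label{grad}
\nabla_aJ_y=Q^\top(x-\bar x-G^\top v),\qquad\nabla_UJ_y=\tfrac12(HU+UH)-U^{-1}.
\end{equation}
So a gradient costs $O(1)$ matrix steps. At the minimizer $H=U^{-2}$, that is,
\begin{equation}\label{opt}
x=\bar x+G^\top v,\qquad C^{-1}=I+G^\top\diag(p)G .
\end{equation}
If the optimal $X$ is written as $x+P\xi$ with $PP^\top=C$, integration by parts also gives
\begin{equation}\label{stein}
\Ex[G^\top V\xi^\top]=-G^\top\diag(p)GP=P-P^{-\top}.
\end{equation}
We assign to $y$ the values of $x,v,s$ at the minimizer.

\subsection{The Gaussian smoothing}

\subsubsection{Claim}
\begin{lemma}\label{gauss}
If $\nu\le K^2$, this assignment is a smoothing. Moreover, take $y,y'$ and a frame in which the minimizers of $J_y$ and $J_{y'}$ are $(a,I)$ and $(a',U)$. Then
\begin{enumerate}
\item[(i)] $\tr(U+U^{-1}-2I)\le\beta(y,y')$;
\item[(ii)] the average of the two minimizers minimizes $J_{(y+y')/2}$ up to $\beta(y,y')/4$.
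\end{enumerate}
\end{lemma}
Part (ii) is in the spirit of the transportation formula of \cite{bss}.

\subsubsection{Proof}
The linear equations and sign conditions of (\ref{s1}) follow from (\ref{opt}) and $V-S=\bar v-GX$. In the given frame, $S-s=V-v+GQ\xi$. Since $V^\top S=0$, (\ref{stein}) gives
\[0=\Ex V^\top S=v^\top s+\Ex\|V-v\|^2+\tr C-N .\]
By (\ref{opt}), $C\succeq(I+G^\top G)^{-1}$. Hence $v^\top s\le\nu$.

Use the same $\xi$ for $y$ and $y'$. Let $\Delta$ denote differences, and put $\chi=\Ex[V^\top S'+V'^\top S]\ge0$. The same computation, with (\ref{stein}) for $P=Q$ and $P=QU$, gives
\begin{align*}
-\chi=\Ex[\Delta V^\top\Delta S]={}&\Delta v^\top\Delta s+\Ex\|\Delta V-\Delta v\|^2\\
&+\|Q(U-I)\|_F^2+\tr(U+U^{-1}-2I).
\end{align*}
Therefore
\begin{equation}\label{chi}
\beta(y,y')\ge\chi+\tr(U+U^{-1}-2I)\ge0 .
\end{equation}
This proves (\ref{s2}) and (i).

For (ii), a subscript $\circ$ denotes the average of the quantities for $y$ and $y'$. Thus $U_\circ=(I+U)/2$. Put also $W=(I+U^{-1})/2$. Since $V_\circ\ge\mathbf 0$, every vector $Z$ satisfies $\frac12\|Z_+\|^2\ge V_\circ^\top Z-\frac12\|V_\circ\|^2$. Substituting this in $J_{y_\circ}$ gives a lower bound $\underline J$. By (\ref{opt}) and (\ref{stein}), $x_\circ=\bar x_\circ+G^\top v_\circ$ and $\Ex[G^\top V_\circ\xi^\top]=QU_\circ-Q^{-\top}W$. So, up to a constant,
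\[\underline J(\tilde a,\tilde U)=\tfrac12\|Q(\tilde a-a_\circ)\|^2+\tfrac12\|Q(\tilde U-U_\circ)\|_F^2+\tr(W\tilde U)-\log\det\tilde U .\]
The last two terms together are at least $N+\log\det W$. Also $WU_\circ=I+\frac14(U+U^{-1}-2I)\succeq I$. Hence
\[\underline J(a_\circ,U_\circ)-\min\underline J\le\tr(WU_\circ-I)-\log\det(WU_\circ)\le\tfrac14\tr(U+U^{-1}-2I).\]
At $(a_\circ,U_\circ)$ we have $Z=V_\circ-S_\circ$, so $Z_+\le V_\circ$. There, $J_{y_\circ}-\underline J\le\Ex V_\circ^\top S_\circ=\chi/4$. Adding the two bounds and using (\ref{chi}) proves (ii). \qed

\subsection{Local conditioning}
Let $\ell$ exceed a large absolute constant and satisfy $e^\ell\ge\|G\|_F^2$. Let $r=c_0/\ell$, where $c_0$ is a small absolute constant.

\subsubsection{Claim}
\begin{lemma}\label{local}
If $\|U_0-I\|_F\le\frac1{10}$ and $\|\nabla J_y(a_0,U_0)\|\le\frac1{10}$, then $rI\preceq\nabla^2J_y\preceq r^{-1}I$ on the ball of radius $r$ around $(a_0,U_0)$.
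\end{lemma}

\subsubsection{Proof}
Let $H_0$ be the value of $H$ at the center. By (\ref{grad}), $\nabla_UJ_y$ is there the symmetric part of $(H_0-U_0^{-2})U_0$. As $U_0\succeq\frac9{10}I$, we get $\|H_0-U_0^{-2}\|_F\le\frac19$, and so $\frac12I\preceq H_0\preceq2I$.

In the ball, $m_i$ and $q_i$ differ from their central values by at most $r\|g_i\|$, and $q_i\ge\|g_i\|/2$. Let $t,t'$ be the values of $m_i/q_i$ at the center and at another point, in either order. Then $|t-t'|\le2r(1+|t|)$. We claim that
\[\Phi(t)\le2\Phi(t')+e^{-\ell}.\]
If $t<-\sqrt{2\ell}$, then $\Phi(t)\le e^{-\ell}$. If $t>1$, then $t'>0$ and $2\Phi(t')\ge1$. Otherwise $|t-t'|=O(r\sqrt\ell)$, and the Mills bound $(\log\Phi)'(t)\le1+|t|$ gives $\Phi(t)/\Phi(t')\le e^{O(c_0)}\le2$.

Since $e^{-\ell}G^\top G\preceq I$, it follows that $H\preceq2H_0$ and $H_0\preceq2H$. So $\frac14I\preceq H\preceq4I$ in the ball.

Let $\mathcal H=Q^\top Q+\sum_i1_{V_i>0}\,g_ig_i^\top$, whose mean is $H$, and write $\|h\|_{\mathcal H}^2=h^\top\mathcal Hh$. The second derivative of $J_y$ in a direction $(h,D)$ is
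\begin{equation}\label{hess}
\Ex\|h+D\xi\|_{\mathcal H}^2+\tr(U^{-1}DU^{-1}D).
\end{equation}
The trace lies between $\frac12\|D\|_F^2$ and $2\|D\|_F^2$. For a centered Gaussian $Y$ and an event $\mathcal A$, splitting at $Y^2=4\ell\,\Ex Y^2$ gives $\Ex[Y^21_{\mathcal A}]\le(4\ell\Pr[\mathcal A]+3e^{-\ell})\Ex Y^2$. Applying this to $Y=g_i^\top D\xi$,
\[\Ex\|D\xi\|_{\mathcal H}^2\le4\ell\tr(DHD)\le16\ell\|D\|_F^2 .\]
So (\ref{hess}) is at most $8\|h\|^2+(32\ell+2)\|D\|_F^2$.

For the lower bound, keep only a fraction $1/(64\ell)$ of the first term, and use $\|h+D\xi\|_{\mathcal H}^2\ge\frac12\|h\|_{\mathcal H}^2-\|D\xi\|_{\mathcal H}^2$. This shows that (\ref{hess}) is at least $\|h\|^2/(512\ell)+\frac14\|D\|_F^2$. \qed

\subsubsection{Consequences}
Call $(a,U)$ \emph{certified} for $y$ if $\|U-I\|_F\le\frac1{10}$ and $\|\nabla J_y(a,U)\|\le e^{-\ell}$. The algorithm can test this. Lemma \ref{local} and convexity give three facts, of which the last two assume that the minimizer has $\|U-I\|_F\le\frac1{10}$.
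\begin{enumerate}
\item[(a)] A certified point is within $e^{-\ell}/r$ of the minimizer. As $C\preceq I$ forces $\|Q\|\le2$, it determines $z$ within $O((1+\|G\|)e^{-\ell}/r)$.
\item[(b)] A point whose value is within $\epsilon<r^3/2$ of the minimum lies within $\sqrt{2\epsilon/r}$ of the minimizer.
\item[(c)] Within distance $r$ of the minimizer, a gradient iteration with step size $r$ multiplies the distance by at most $1-r^2$.
\end{enumerate}

\subsection{Following a segment}

\subsubsection{Claim}
\begin{lemma}\label{track}
Suppose $\|y-y'\|\le e^\ell$. From a certified point for $y$, one can compute a certified point for $y'$ in $\ell^{O(1)}\big(1+\sqrt{\beta(y,y')}\big)$ matrix steps.
\end{lemma}

\subsubsection{Proof}
An \emph{attempt} on a segment $y(t)$, $0\le t\le1$, works as follows. Replace the frame $Q$ by $QU$, so that the certified point for $y(0)$ takes the form $(a(0),I)$. Let $t_0$ be the largest power of two below $e^{-3\ell}$. Run $O(\ell/r^2)$ gradient iterations on $J_{y(t_0)}$ from $(a(0),I)$, and call the first component of the result $a(t_0)$. For $t=t_0,2t_0,\dots,\frac12$, do the same on $J_{y(2t)}$ from $(2a(t)-a(0),I)$.

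The attempt fails if an iterate has $\|U-I\|_F>\frac12$, or if the last point is not certified. It costs $O(\ell^4)$ steps.

We show that it succeeds when the gap of the segment is at most $\beta_*=r^3/200$. First use exact minimizers, in a frame where $U(0)=I$. By (\ref{mid}), every dyadic initial segment has gap at most $\beta_*$.
\begin{itemize}
\item Lemma \ref{gauss}(i) gives $\|U(t)-I\|_F\le\sqrt{2\beta_*}$, hence $\|U(t)^2-I\|_F\le r/10$.
\item Lemma \ref{gauss}(ii) and (b) give $\|a(2t)-2a(t)+a(0)\|\le2\sqrt{\beta_*/(2r)}=r/10$.
\item By (\ref{opt}), $\|Q^{-1}\|^2\le1+e^\ell$. As $y\mapsto x$ is $1$-Lipschitz, $\|a(t_0)-a(0)\|\le r/10$.
\end{itemize}
By (a), this exact frame can be chosen as the algorithm's frame times a matrix $F$ with $\|F-I\|_F=O(e^{-\ell}/r)$. Passing to the algorithm's frame replaces $a(t)$ by $Fa(t)$ and $U(t)^2$ by $FU(t)^2F^\top$. We always have $\|U-I\|_F\le\|U^2-I\|_F$. By induction, the computed vectors $a(t)$ have errors $O(e^{-\ell}/r)$. So every run starts within $r/5+O(e^{-\ell}/r)<r$ of its minimizer, and by (c) it ends at a certified point.

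Now attempt the whole segment. After a failure, split the segment and treat its two halves in order, recursively. By (\ref{mid}), the gaps of the $2^n$ pieces at depth $n$ sum to at most $2^{-n}\beta$, where $\beta=\beta(y,y')$. So at most $\min(2^n,2^{-n}\beta/\beta_*)$ of them fail. Summing over $n$, there are $O(1+\sqrt{\beta/\beta_*})$ attempts. \qed

\subsection{The complete algorithm}

\subsubsection{Parameters}
Try the guesses $g=2^{-i}\|A\|_F$ for $\rho_2$, with $i=0,1,\dots$, until a run succeeds. For a guess $g$ and an integer $K$, put
\[\lambda=Kg/88,\qquad\Theta=I-\big(I+(B^\top B)^n\big)^{-1},\qquad n=\lceil\log_22N\rceil .\]
A singular value $\sigma$ of $B$ gives the singular value $\sigma/(1+\sigma^{2n})\le1$ of $E$. If $\sigma\le\frac12$, the corresponding singular value of $G$ is at most $4^{-n}$. Hence $\|E\|\le1$, and $\nu\le k+1$ whenever $\sigma_{k+1}(A)\le\lambda/2$.

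Take the least power of two $K\ge2$ for which $\nu\le K^2$. This costs polylogarithmically many matrix steps, and for every $k$,
\begin{equation}\label{K}
K=O\big(1+\sqrt k+\sigma_{k+1}/g\big).
\end{equation}
In particular $K=O(\sqrt N)$. Take for $\ell$ a large constant times $\log(2MN\|A\|_F/g)$. Then $e^\ell\ge\|G\|_F^2$, all the segments used below have length at most $e^\ell$, and certified points are as accurate as Section \ref{round} requires.

\subsubsection{Initializing the path}
Consider the inputs $y^h=(\mathbf 0,-h\mathbf 1)$. For $h=\ell(1+\|G\|_F)$ and $Q=I$, the point $(\mathbf 0,I)$ has $p_i\le e^{-\ell^2/2}$ and $v_i\le\|G_i\|e^{-\ell^2/2}$. By (\ref{grad}), its gradient has norm at most $2e^{\ell-\ell^2/2}$, so it is certified.

For every $h$, the first identity of (\ref{inner}) gives $h\|v\|_1\le K^2$ at $y^h$. The second identity then gives $\beta(y^{2h},y^h)\le K^2$. Halve $h$ until $h\sqrt M\le1$, and then move to $y_0=\mathbf 0$, across a gap of at most $1/4$ by (\ref{r2}). By Lemma \ref{track}, these $O(\ell)$ moves cost $K\ell^{O(1)}$ steps.

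\subsubsection{Termination and complexity}
By Lemmas \ref{pass} and \ref{track}, a pass costs $K\ell^{O(1)}$ steps, and a run has at most $1+\log_2M$ passes. Condition (\ref{good}) holds as soon as $g\le\rho_2$. So $O(\log2\kappa)$ guesses are tried, and all of them satisfy $g\ge\rho_2/2$. The bound (\ref{K}) now proves Theorem \ref{t2}. \qed

\end{document}
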